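# Sharp Convergence Rates for Stein Π-Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein Π-Importance Sampling approximates a target $P$ by optimally weighting $n$ states of a Metropolis-adjusted Langevin chain. Wang, Chen, Kanagawa and Oates (2023) proved strong consistency, without a rate, for small step sizes and a restricted class of targets and kernels. This paper shows that consistency holds for every step size under an integrability condition, and then determines the rate. For distantly dissipative targets with bounded Hessian, inverse multi-quadric Stein kernels of any order, and step sizes below an explicit threshold that cannot be raised, the kernel Stein discrepancy is almost surely $n^{-1+o(1)}$. For scores analytic in a specified tube, matching upper and lower bounds also identify the next term, including its constant. For a Gaussian target and the default length scale, in any dimension, the error is $n^{-1}\,2^{-(1+o(1))\sqrt{2\log n}/\pi}$.

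## 1 Introduction

The output of a Markov chain can be improved after the event by minimising a kernel Stein discrepancy (KSD), either over weights (Liu and Lee, 2017; Hodgkinson et al., 2020) or over subsets of states (Riabiz et al., 2022); see Liu et al. (2026) for a survey. Wang et al. (2023) proposed generating the states with a Metropolis-adjusted Langevin algorithm (MALA) that targets an over-dispersed distribution $\Pi$. Their main theorem states that the resulting approximations of $P$ are strongly consistent. It excludes the kernels that control higher moments, a case they left open, and it gives no rate.

This paper strengthens that theorem in two ways. First, its curvature conditions, its restriction on the step size and its restriction on the amount of thinning are all removed. Second, and this is the main contribution, the almost sure size of the error is determined. The rate previously available for Markov chains is $O(n^{-1/2})$ in probability (Li et al., 2024). We show that the correct exponent is $1$, and that for analytic targets the error is smaller than $1/n$ by an explicit factor.

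Section 2 reviews the algorithms and earlier results. Section 3 motivates and states the new guarantees, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Background

Throughout, $P$ has density $p=e^{-U}$ on $\mathbb R^d$, $|\cdot|$ is the Euclidean norm, and $\pi$ always denotes the circle constant.

### 2.1 Stein Π-Importance Sampling

A *Stein kernel* is a measurable, symmetric, positive semi-definite kernel $k_P$ with $\int k_P(x,y)\,\mathrm dP(y)=0$ for all $x$. Let $\mathcal H(k_P)$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and write $k_P(x):=k_P(x,x)$. The KSD of $Q=\sum_i w_i\delta(x_i)$ is $D_P(Q)=\|\mu_Q\|$, where $\mu_Q=\sum_i w_ik_P(\cdot,x_i)$. Wang et al. (2023) sample from
$$
\mathrm d\Pi=C_2^{-1}\sqrt{k_P}\,\mathrm dP,\qquad C_2:=\int\sqrt{k_P}\,\mathrm dP. \tag{1}
$$
Write $e^{-W}$ for the density of $\Pi$. Given a step size $\epsilon>0$ and a positive definite preconditioner $M$, MALA proposes
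$$x-\epsilon M^{-1}\nabla W(x)+\sqrt{2\epsilon}\,M^{-1/2}Z,\qquad Z\sim\mathcal N(0,I),$$
and applies the Metropolis–Hastings correction. From an initial state $x_0$ it produces $x_1,x_2,\dots$. Two approximations are then formed.

* *Stein Π-Importance Sampling* returns a minimiser $P_n^\star$ of $D_P$ among probability measures on $\{x_1,\dots,x_n\}$.
* *Stein Π-Thinning* returns $P_{n,m}=\frac1m\sum_{j\le m}\delta(y_j)$, where each $y_j\in\{x_1,\dots,x_n\}$ is chosen in turn to minimise $D_P(P_{n,j})$.

The kernels used in their experiments belong to the following family. Fix $x_\star\in\mathbb R^d$ and a positive definite $\Sigma$. Put $\|z\|_\Sigma=|\Sigma^{-1/2}z|$ and $\langle x\rangle=(1+\|x-x_\star\|_\Sigma^2)^{1/2}$. For $\beta\in(0,1)$, $s\ge1$, $s'\le s-2$ and $\iota\in\{0,1\}$, let
$$
k_0(x,y)=\frac{\langle x\rangle^{s-1}\langle y\rangle^{s-1}}{(1+\|x-y\|_\Sigma^2)^{\beta}}+\iota\,\langle x\rangle^{s'}\langle y\rangle^{s'}\big(1+(x-x_\star)^\top\Sigma^{-1}(y-x_\star)\big),
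$$
$$
k_P(x,y)=\sum_{j=1}^d\big(\partial_{x_j}-\partial_jU(x)\big)\big(\partial_{y_j}-\partial_jU(y)\big)k_0(x,y). \tag{2}
$$
The case $s=1$, $\iota=0$ is the Langevin–Stein kernel of Gorham and Mackey (2017). The case $\iota=1$ gives the order-$s$ KGM–Stein kernel of Kanagawa et al. (2022). Wang et al. use both $s'=s-2$ and $s'=-1$.

### 2.2 Guarantees for Markov Chains

Theorem 1 of Wang et al. (2023) assumes that $C_2<\infty$ and $\inf k_P>0$, that $U\in C^3$ has bounded Hessian, and that $k_P(\cdot)\in C^2$. It further assumes that, outside a ball, $\nabla^2U\succeq b_1I$ and $\nabla^2k_P\preceq b_2I$ with $0<b_2<2b_1\inf k_P$. Its conclusion is that $D_P(P_n^\star)\to0$ and $D_P(P_{n,m})\to0$ almost surely, provided that $\epsilon$ is below an unspecified threshold, $m\le n$, and $m=\Omega((\log n)^\delta)$ for some $\delta>2$. The condition on $\nabla^2k_P$ fails when $s>1$.

That result, like those of Hodgkinson et al. (2020) and Riabiz et al. (2022), relies on geometric ergodicity. Under geometric ergodicity and a moment condition, Li et al. (2024, Theorem 1) obtained $D_P(P_n^\star)=O(n^{-1/2})$ in probability.

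### 2.3 Guarantees for Independent States

More is known when the states are independent. Liu and Lee (2017) and Li et al. (2024, Theorem 2) gave conditions for the rate $o(n^{-1/2})$. For bounded kernels with eigenvalues $O(e^{-cj^\gamma})$, Hayakawa (2026) obtained $O(n^{-1}(\log n)^{1/\gamma})$ with high probability. The kernels (2) are unbounded, and none of these bounds falls below $1/n$.

Neumayer et al. (2026) constructed positive rules with spectral accuracy. Their states are drawn from an $n$-dependent density built from the eigenfunctions of the kernel, so their result does not describe the output of a fixed chain.

## 3 Methodology

Section 3.1 gives an informal account of the rate and Section 3.2 evaluates it in examples. The theorems are stated in Section 3.3.

### 3.1 Locating the Error

Consistency will require only the following, which is little more than is needed to define the algorithm.

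**Assumption 1.** $k_P$ is a Stein kernel, the functions $p$ and $x\mapsto k_P(x)$ are positive and continuously differentiable, and $C_2<\infty$.

Rates require more structure.

**Assumption 2.** The kernel has the form (2), $U\in C^2(\mathbb R^d)$ has bounded Hessian, and for some $b>0$ and $b'\ge0$,
$$(\nabla U(x)-\nabla U(y))\cdot(x-y)\ge b|x-y|^2-b'|x-y|\qquad\text{for all }x,y.$$

**Assumption 3.** $\nabla U$ extends holomorphically to $\{z\in\mathbb C^d:\|\operatorname{Im}z\|_\Sigma<\frac12\}$, with at most polynomial growth on $\{\|\operatorname{Im}z\|_\Sigma\le a\}$ for each $a<\frac12$.

The inequality in Assumption 2 is distant dissipativity. It follows from the conditions on $U$ in Section 2.2 by integrating the Hessian along a segment.

Suppose $D_P(P_n^\star)>0$ and let $f=\mu_{P_n^\star}/D_P(P_n^\star)$. First-order optimality of the weights gives $\langle\mu_{P_n^\star},k_P(\cdot,x_i)-\mu_{P_n^\star}\rangle\ge0$ for each $i$, so
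$$
\|f\|=1,\qquad\int f\,\mathrm dP=0,\qquad f(x_i)\ge D_P(P_n^\star)\quad(1\le i\le n). \tag{3}
$$

The rest of this subsection is heuristic. By (3), the negative part of $f$ must lie where the chain has not been, which is roughly $\{U>\log n\}$. This set has probability about $1/n$, suggesting the exponent $1$. For the negative part to balance the positive part, $f$ must grow about as quickly as $1/p$ on approaching this set. A bounded holomorphic function on a strip can sustain such growth only while it is exponentially small, and the loss is least where $U$ is flattest. This leads to
$$
g(t):=\min\{|\Sigma^{1/2}\nabla U(x)|:U(x)=t\}, \tag{4}
$$
which is of order $\sqrt t$. Solving the associated extremal problem on a strip predicts
$$
D_P(P_n^\star)=\frac1n\,2^{-(1+o(1))\,g(\log n)/\pi}. \tag{5}
$$

### 3.2 Illustration

The following targets satisfy Assumptions 2 and 3.

*Gaussian.* If $P=\mathcal N(\mu,\Sigma)$, so that $\Sigma$ is the default length scale of Wang et al., then $g(\log n)\sim\sqrt{2\log n}$. The constant in (5) then does not depend on $d$, $\beta$ or $s$.

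*Mixture.* The same asymptotic holds for $P=\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ with $\|\mu\|_\Sigma\le\pi$. Here the only non-linear term in the score is a multiple of $\tanh(\mu^\top\Sigma^{-1}x)$. If $d\ge2$ and $\|\mu\|_\Sigma>1$, the Hessian of $U$ is indefinite along a hyperplane, so the theorem of Wang et al. does not apply.

*Logistic regression.* Take the prior $\mathcal N(0,\Gamma)$ and covariates $v_j$ with $|\Sigma^{1/2}v_j|\le2\pi$, which keeps the poles of the logistic function out of the tube. Then $g(\log n)\sim\sqrt{2\ell\log n}$, where $\ell$ is the smallest eigenvalue of $\Sigma\Gamma^{-1}$.

### 3.3 Theoretical Guarantees

**Theorem 1 (Strong consistency).** *Let Assumption 1 hold. For every $\epsilon>0$, every $M$ and every $x_0$, almost surely*
$$D_P(P_n^\star)\to0\quad\text{and}\quad D_P(P_{n,m})\to0\qquad\text{as }\min(m,n)\to\infty.$$

The proof is in Appendix B. Theorem 1 contains the theorem of Wang et al. and settles the case of the higher-order KGM–Stein kernels. By conditioning, it also covers values of $\epsilon$ and $M$ that are tuned during a finite warm-up.

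**Theorem 2 (Sharp rate).** *Let Assumption 2 hold, and let $L>0$ be such that $\nabla^2U\preceq LM$ outside a bounded set. For every $x_0$, the following hold almost surely.*

1. *For any step size $\epsilon>0$,*
$$D_P(P_n^\star)\ge n^{-1}\,2^{-(1+o(1))\,g(\log n)/\pi}.$$
2. *If $\epsilon<2/L$, there is a finite random $C$ such that, for all $m,n\ge2$,*
$$D_P(P_n^\star)\le C\,\frac{(\log n)^{1+3d/2}}{n},\qquad D_P(P_{n,m})\le D_P(P_n^\star)+C\,\frac{(\log m)^{s/2}}{\sqrt m}.$$
*In particular, $D_P(P_n^\star)=n^{-1+o(1)}$.*
3. *If $\epsilon<2/L$ and Assumption 3 holds, then (5) holds; that is,*
$$\lim_{n\to\infty}\frac{\log\big(n\,D_P(P_n^\star)\big)}{g(\log n)}=-\frac{\log2}{\pi}.$$

The constant $2$ in the step size condition cannot be increased.

**Proposition 1.** *Let $P=\mathcal N(0,I)$ and $M=I$, so that $L=1$ is admissible, and let $k_P$ have the form (2). If $\epsilon>2$, then almost surely $D_P(P_n^\star)\ge n^{-1/\vartheta-o(1)}$, where $\vartheta=1+(\epsilon-2)^2/(2\epsilon)>1$.*

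Both results are proved in Appendix C. The same proof shows that parts 1 and 3 of Theorem 2 also hold for $P$-invariant MALA (Remark 1). In the setting of part 3, therefore, sampling from $\Pi$ instead of $P$ changes the error by a factor of at most $\exp(o(\sqrt{\log n}))$. This is compatible with the finite-sample gains reported by Wang et al.

## 4 Discussion

Strong consistency of Stein Π-Importance Sampling needs no quantitative information about mixing. For the standard kernels, the rate is governed by how far the chain reaches into the tail, and by how well holomorphic functions can be extrapolated beyond that point.

Some questions remain. Without analyticity, Theorem 2 determines the exponent of $n$ but bounds the next term from one side only. The dependence on $m$ in the thinning bound is not claimed to be sharp. Finally, the results are asymptotic for fixed $d$, and the $o(1)$ in (5) absorbs powers of $\log n$ that may dominate at practical sample sizes.

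# Supplement

Appendix A collects facts about the target, the kernels and one special function. Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Proposition 1.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $P$, the kernel, $\epsilon$, $M$ and any parameters declared fixed, but not on $n$, $t$ or the function under study. Put
$$\lambda:=\frac{\log2}{\pi},\qquad\Omega_t:=\{U\le t\},\qquad T_a:=\{z\in\mathbb C^d:|\operatorname{Im}z|\le a\},\qquad Sh:=\nabla\cdot h-h\cdot\nabla U.$$
The dot product on $\mathbb C^d$ is bilinear.

## A Mathematical Background

Assumption 2 is in force in this appendix. By (2), $\mathcal H(k_P)=\{Sh:h\in\mathcal H(k_0)^d\}$, and $\|f\|$ is the least norm of an $h$ with $Sh=f$.

We use *whitened coordinates* $\Sigma^{-1/2}(x-x_\star)$, in which a vector field $h$ becomes $\Sigma^{-1/2}h$. This change preserves $Sh$ and the conditions on $U$, and it alters norms of vector fields by bounded factors. It turns $k_0$ into the kernel with $\Sigma=I$ and $x_\star=0$, and it turns (4) into $g(t)=\min_{U=t}|\nabla U|$. The Jacobian shifts $U$ by a constant, which by Lemma 1(b) changes $g$ by $o(1)$. Let $\Lambda$ bound the operator norm of $\nabla^2U$ in these coordinates.

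### A.1 Geometry of the Target

**Lemma 1.** *Outside a ball, $U(x)\asymp|x|^2$ and $|\nabla U(x)|\asymp|x|$. For all large $t$ and $t'$:*

*(a) $\Omega_t$ lies in a ball of radius $C\sqrt t$, and $g(t)\asymp\sqrt t$. For fixed $q\ge0$, $\int_{U>t}(1+|x|)^q\,\mathrm dP\le Ct^{(q+d)/2}e^{-t}$.*

*(b) $|g(t)-g(t')|\le C|t-t'|/\sqrt{\min(t,t')}$.*

*(c) If $U(x^\circ)=t$ and $R=\{rx^\circ:r\ge0\}$, then $|U(x)-t|+\operatorname{dist}(x,R)^2\ge c|x-x^\circ|^2$ for all $x$.*

*Proof.* For unit vectors $v$ and $r\ge0$, Assumption 2 gives
$$
\tfrac{\mathrm d}{\mathrm dr}U(rv)\ge br-C,\qquad|\nabla U(rv)|\le C(1+r). \tag{6}
$$
This yields the growth statements. The tail bound follows by summing over the shells $\{t+j<U\le t+j+1\}$.

For (b), take a point on either level set. By (6), the ray through it meets the other level set within distance $C|t-t'|/\sqrt{\min(t,t')}$. Now use that $\nabla U$ is Lipschitz.

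For (c), let $\bar x$ be the point of $R$ nearest to $x$. Put $r=|\bar x|$, $r^\circ=|x^\circ|$, $\Delta=|r-r^\circ|$ and $\ell=|x-\bar x|$, so that $|x-x^\circ|\le\Delta+\ell$. For large $t$, (6) gives
$$|U(\bar x)-t|\ge\tfrac b4\Delta(r+r^\circ),\qquad|U(x)-U(\bar x)|\le C(1+r+\ell)\ell.$$
If $\ell\le c_1\Delta$ for a small enough constant $c_1$, then $|U(x)-t|\ge\frac b8\Delta(r+r^\circ)\ge\frac b8\Delta^2$, which suffices. Otherwise $|x-x^\circ|\le(1+1/c_1)\ell$. ∎

### A.2 Stein Kernels

**Lemma 2.** *(a) Assumption 1 holds, $k_P(x)\asymp(1+|x|)^{2s}$, and $\nabla\log k_P$ is bounded.*

*(b) Each $f$ with $\|f\|\le1$ equals $Sh$ for some $h$ holomorphic on $\{|\operatorname{Im}z|<\frac12\}$. For fixed $a<\frac12$, this $h$ satisfies $|h(z)|+|\nabla\cdot h(z)|\le C(1+|z|)^{s-1}$ on $T_a$.*

*(c) Fix $a\in(\frac12,1)$. Let $h:\mathbb C^d\to\mathbb C^d$ be entire and real on $\mathbb R^d$, with $|h(z)|\le B(1+|\operatorname{Re}z|)^{-d-1}$ on $T_a$. Then $Sh\in\mathcal H(k_P)$ and $\|Sh\|\le CB$.*

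*Proof.* (a) The claims are invariant under affine changes of variable, so we use the original coordinates. Let $e_0=\langle x\rangle^{s'}$ and $e_j=\langle x\rangle^{s'}[\Sigma^{-1/2}(x-x_\star)]_j$. From (2),
$$k_P(x)=\langle x\rangle^{2s-2}\Big(2\beta\operatorname{tr}\Sigma^{-1}+\big|(s-1)\nabla\log\langle x\rangle-\nabla U\big|^2\Big)+\iota\sum_{j=0}^d|\nabla e_j-e_j\nabla U|^2.$$
The first term is $\asymp\langle x\rangle^{2s}$. The $e_j$ and their first two derivatives are $O(\langle x\rangle^{s-1})$, and $\nabla^2U$ is bounded. Hence both terms and their gradients are $O(\langle x\rangle^{2s})$. In particular $C_2<\infty$. The identity $\int Sh\,\mathrm dP=\int\nabla\cdot(ph)\,\mathrm dx=0$ follows from the growth bound in (b) and the divergence theorem.

(b) Let $\kappa(x,y)=(1+|x-y|^2)^{-\beta}$. Writing $\kappa$ as a mixture of Gaussians gives $\kappa(x,y)=\int e^{i\xi\cdot(x-y)}\rho(\xi)\,\mathrm d\xi$, where
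$$\rho(\xi)=\frac1{\Gamma(\beta)}\int_0^\infty r^{\beta-1}e^{-r}(4\pi r)^{-d/2}e^{-|\xi|^2/(4r)}\,\mathrm dr.$$
Thus $\mathcal H(\kappa)$ consists of the real functions $\int e^{i\xi\cdot x}u(\xi)\,\mathrm d\xi$ for which the squared norm $\int|u|^2/\rho$ is finite.

For $|y|<\frac12$ we have $\int e^{-2\xi\cdot y}\rho(\xi)\,\mathrm d\xi=(1-4|y|^2)^{-\beta}$. By Cauchy–Schwarz, the unit ball of $\mathcal H(\kappa)$ extends holomorphically, with a uniform bound on each $T_a$, $a<\frac12$.

Now $\mathcal H(k_0)=\langle\cdot\rangle^{s-1}\mathcal H(\kappa)+\iota\operatorname{span}\{e_j\}$, with the usual norm for a sum of kernels. Since $\operatorname{Re}(1+z\cdot z)\ge1-a^2+|\operatorname{Re}z|^2$ on $T_a$, powers of $\langle\cdot\rangle$ extend holomorphically to $T_a$ for $a<1$, with unchanged order of growth. This bounds $h$. Cauchy's estimates in a slightly larger tube bound $\nabla\cdot h$.

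(c) Restricting the integral defining $\rho$ to $r\in[|\xi|/2+1,|\xi|/2+2]$ gives $\rho(\xi)\ge c(1+|\xi|)^{-1-d/2}e^{-|\xi|}$. The function $\langle\cdot\rangle^{1-s}h_j$ obeys the assumed bound on $T_a$, up to a constant. Shifting the contour in the direction of $\xi$ bounds its Fourier transform by $CBe^{-a|\xi|}$. As $2a>1$, its $\mathcal H(\kappa)$ norm is at most $CB$. ∎

### A.3 A Function on a Strip

The constant $\lambda$ enters both bounds through
$$\Phi(\theta):=-\frac2\pi\int_0^\theta\log\cos\frac{\pi z}2\,\mathrm dz.$$
This function is odd, holomorphic on $|\operatorname{Re}\theta|<1$, and real on $(-1,1)$. It is continuous on the closed strip, since the singularities of the integrand at $\pm1$ are integrable.

**Lemma 3.** *We have $0\le\Phi(\sigma)=o(\sigma)$ as $\sigma\downarrow0$. For $\sigma\in[0,1]$ and $\omega\in\mathbb R$,*
$$
\operatorname{Re}\Phi(i\omega)=0,\qquad\operatorname{Re}\Phi(1+i\omega)=2\lambda-|\omega|, \tag{7}
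$$
$$
-\sigma\min(|\omega|,\omega^2)\le\operatorname{Re}\Phi(\sigma+i\omega)\le\min\{\Phi(\sigma),\ \sigma(2\lambda-|\omega|)\}. \tag{8}
$$

*Proof.* Integrating first vertically and then horizontally,
$$\operatorname{Re}\Phi(\sigma+i\omega)=-\frac1\pi\int_0^\sigma\log\Big(\cos^2\frac{\pi u}2+\sinh^2\frac{\pi\omega}2\Big)\mathrm du.$$
This gives the first claim, the first identity in (7), and the upper bound $\Phi(\sigma)$.

The argument of the logarithm equals $\frac14e^{\pi|\omega|}|1+e^{-\pi|\omega|+i\pi u}|^2$. Since $\int_0^1\log|1+re^{i\pi u}|\,\mathrm du=0$ for $r\in[0,1]$, the second identity follows. The displayed function is convex in $\sigma\in[0,1]$, so (7) gives the other upper bound.

For the lower bound, the argument of the logarithm is at most $\cosh^2(\pi\omega/2)$, and $\log\cosh u\le\min(|u|,u^2/2)$. ∎

## B Proof of Theorem 1

### B.1 Auxiliary Results

Let $\mathsf K$ be the MALA transition kernel and $q(x,y)$ its proposal density. The kernel is $\Pi$-reversible. Under Assumption 1, accepted moves have the positive continuous density $\min\{q(x,y),e^{W(x)-W(y)}q(y,x)\}$. Hence $\mathsf K$ is irreducible and aperiodic, and every ball is a small set. We use two standard facts.

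**Theorem 3.** *Let $\mathsf K$ be an irreducible, aperiodic kernel on $\mathbb R^d$ with invariant probability measure $\Pi$.*

*(a) $\|\mathsf K^j(x,\cdot)-\Pi\|_{\rm TV}\to0$ for $\Pi$-almost every $x$. In particular, the stationary chain is ergodic.*

*(b) Suppose that $\mathsf K$ is reversible and $\mathsf KV\le(1-c)V+C1_E$, for a finite function $V\ge1$ and a small set $E$. Then there is $\gamma_0\in(0,1)$ such that $\langle u,\mathsf Ku\rangle_{L^2(\Pi)}\le\|u\|_{L^2(\Pi)}^2-\gamma_0\operatorname{Var}_\Pi(u)$ for all $u\in L^2(\Pi)$.*

*Proof.* For (a), see Theorem 1 of Tierney (1994). In (b), the chain is geometrically ergodic by Theorem 15.0.1 of Meyn and Tweedie (2009). For reversible chains this implies a spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). ∎

The next lemma allows us to work with the stationary chain.

**Lemma 4.** *For every $x_0$ there is a sequence $(x_i')_{i\ge1}$, whose law is absolutely continuous with respect to that of the stationary chain, such that almost surely, for all large $n$,*
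$$\{x_1',\dots,x'_{\lfloor n/2\rfloor}\}\subset\{x_1,\dots,x_n\}\subset\{x_0,x_1',\dots,x_n'\}.$$

*Proof.* The time $\tau$ of the first accepted move is geometric, hence finite. The state $x_\tau$ has a Lebesgue density, and so a density with respect to $\Pi$. Take $x_i'=x_{\tau+i-1}$ and apply the strong Markov property. ∎

The following is the usual averaging argument for greedy algorithms; compare Barron et al. (2008) and Riabiz et al. (2022, Theorem 1). What matters here is that only the first $r$ states appear in the bound.

**Lemma 5.** *For all $m$ and all $r\le n$,*
$$D_P(P_{n,m})\le D_P(P_r^\star)+\Big(\frac1m\max_{i\le r}k_P(x_i)\Big)^{1/2}.$$

*Proof.* Put $\delta=D_P(P_r^\star)$, $K=\max_{i\le r}k_P(x_i)$ and $u_j=\sum_{i\le j}k_P(\cdot,y_i)$. The minimum of $\|u_{j-1}+k_P(\cdot,y)\|^2$ over the candidates is at most its average over $y\sim P_r^\star$. Therefore
$$\|u_j\|^2\le\|u_{j-1}\|^2+2\delta\|u_{j-1}\|+K\le(\|u_{j-1}\|+\delta)^2+K.$$
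By induction, $\|u_j\|\le j\delta+\sqrt{jK}$. ∎

### B.2 Proof of Theorem 1

Suppose first that the chain is stationary. The kernel $\bar k(x,y)=k_P(x,y)/\sqrt{k_P(x)k_P(y)}$ satisfies $|\bar k|\le1$, and $\int\bar k(x,y)\,\mathrm d\Pi(y)=0$ by (1). As in Section 3.1 of Wang et al., compare the optimal weights with the importance weights $w_i\propto k_P(x_i)^{-1/2}$:
$$D_P(P_n^\star)^2\le\frac{n^{-2}\sum_{i,j\le n}\bar k(x_i,x_j)}{\big(n^{-1}\sum_{i\le n}k_P(x_i)^{-1/2}\big)^2}.$$
By the ergodic theorem, the denominator tends to $C_2^{-2}$. Moreover,
$$|\mathbb E\,\bar k(x_i,x_{i+j})|\le2\int\|\mathsf K^j(x,\cdot)-\Pi\|_{\rm TV}\,\mathrm d\Pi(x)\to0\qquad(j\to\infty),$$
so the non-negative numerator tends to $0$ in mean. Thus $D_P(P_n^\star)\to0$ in probability. This sequence is non-increasing, so it converges almost surely.

Lemma 4 extends the conclusion to every $x_0$. Finally, Lemma 5 gives $\limsup_{\min(m,n)\to\infty}D_P(P_{n,m})\le D_P(P_r^\star)$ for each $r$. Let $r\to\infty$. ∎

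## C Proof of Theorem 2

Assumption 2 is now in force. Appendices C.1 and C.2 establish two deterministic inequalities, in whitened coordinates. Appendix C.3 describes which sets the chain visits, and Appendix C.4 combines these results.

### C.1 Measures Supported on a Sublevel Set

We bound the KSD from below by exhibiting a field $h$ with $Sh>0$ on $\Omega_t$. Fields with a positive Stein image were used for a different purpose by Gorham and Mackey (2017). The sharp constant comes from the following profile, which follows $e^\tau$ on the negative axis while remaining as small as possible on a wide strip.

**Lemma 6.** *Fix $\eta\in(0,\frac14]$. For every $A\ge1$ there is an entire function $G$, real on $\mathbb R$, such that, with $C$ depending only on $\eta$,*
$$
|e^{-\tau}G(\tau)-1|+|(e^{-\tau}G(\tau))'|\le Ce^{-\eta^2A/8}\qquad\text{for real }\tau\le-\eta A, \tag{9}
$$
$$
|G(\tau)|\le C\exp\Big((2\lambda+5\eta)A-\eta|\operatorname{Re}\tau|+\frac{(|\operatorname{Im}\tau|-A)_+^2}{4\eta A}\Big)\qquad\text{for }\tau\in\mathbb C. \tag{10}
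$$

*Proof.* Let $A'=A(1+\eta)^2/(1-\eta)$, which is at most $(1+5\eta)A$. Define
$$E(\theta)=\exp\Big(A'\Phi\Big(\frac\theta{1+\eta}\Big)+\eta A\theta^2\Big),\qquad G(\tau)=\frac1{2\pi i}\int_{\operatorname{Re}\theta=\sigma}e^{(1-\theta)\tau}E(\theta)\,\frac{\mathrm d\theta}\theta.$$
By (8), $E$ has Gaussian decay in the strip $|\operatorname{Re}\theta|\le1+\eta$. Hence $G$ is entire and does not depend on $\sigma\in(0,1+\eta]$. It is real on $\mathbb R$ because $E(\bar\theta)=\overline{E(\theta)}$.

To prove (10), take $\sigma=1+\eta$ if $\operatorname{Re}\tau\ge0$, and $\sigma=1-\eta$ otherwise. For $\theta=\sigma+i\omega$, (8) gives
$$|e^{(1-\theta)\tau}E(\theta)|\le\exp\big(2\lambda A'+2\eta A-\eta|\operatorname{Re}\tau|+(|\operatorname{Im}\tau|-A)|\omega|-\eta A\omega^2\big).$$
Integrate over $\omega$, using $|\theta|\ge\frac34$ and $10\lambda+2<5$.

To prove (9), move the contour to $\operatorname{Re}\theta=-\eta/4$. The pole at $0$ contributes $E(0)=1$, so
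$$e^{-\tau}G(\tau)-1=\frac1{2\pi i}\int_{\operatorname{Re}\theta=-\eta/4}e^{-\theta\tau}E(\theta)\,\frac{\mathrm d\theta}\theta.$$
On this line, oddness of $\Phi$ and the lower bound in (8) give $A'\operatorname{Re}\Phi(\theta/(1+\eta))\le\eta A\omega^2/2$. For $\tau\le-\eta A$ it follows that
$$|e^{-\theta\tau}E(\theta)|\le\exp\big(-\eta^2A/4+\eta^3A/16-\eta A\omega^2/2\big).$$
This bounds both the integral and its derivative in $\tau$. ∎

**Proposition 2.** *As $t\to\infty$, uniformly over finitely supported probability measures $Q$ on $\Omega_t$,*
$$D_P(Q)\ge\exp\big(-t-\lambda g(t)-o(\sqrt t)\big).$$

*Proof.* Fix $\eta\in(0,\frac14]$, let $t$ be large, and write $g=g(t)$.

*Step 1: smoothing $U$.* Let $V$ be the convolution of $U$ with a centred Gaussian density. Since $\nabla^2U$ is bounded, we can fix the variance so small that $|V-U|\le1$ and $|\nabla V-\nabla U|\le\eta$ on $\mathbb R^d$. The function $V$ is entire. Its Hessian is the convolution of $\nabla^2U$ with the same Gaussian, and so is bounded on $T_1$. By Taylor's theorem,
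$$
V(x+iy)=U(x)+i\,y\cdot\nabla U(x)+O(1)\qquad(x\in\mathbb R^d,\ |y|\le1). \tag{11}
$$

*Step 2: the vector field.* Choose $x^\circ$ with $U(x^\circ)=t$ and $|\nabla U(x^\circ)|=g$. Put
$$v=x^\circ/|x^\circ|,\qquad A=(\tfrac12+2\eta)g,\qquad t'=t+1+\eta A.$$
With $G$ from Lemma 6, define the entire functions
$$\chi(r)=e^{3\eta r}\int_{-\infty}^re^{-u^2}\mathrm du,\qquad\psi(z)=\chi(v\cdot z)\,e^{-z\cdot z+(v\cdot z)^2},\qquad h(z)=\psi(z)\,G(V(z)-t')\,v.$$

*Step 3: positivity.* On $\Omega_t$ we have $V-t'\le-\eta A$ and $|\nabla V|\le C\sqrt t$. Evaluating $G$ at $V-t'$, (9) gives $G\ge\frac12e^{V-t'}$ and $|G'/G-1|\,|\nabla V|\le\eta$ for large $t$. The Gaussian factor in $\psi$ is constant in the direction $v$, and $\chi'/\chi\ge3\eta$. Hence, on $\Omega_t$,
$$
Sh=\psi\,G\Big[\frac{\chi'}\chi+\frac{G'}G\,v\cdot\nabla V-v\cdot\nabla U\Big]\ge\frac\eta2\,\psi\,e^{V-t'}>0. \tag{12}
$$

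To make this uniform, let $h_0(z)=-z\,e^{-z\cdot z/t}$, which satisfies $Sh_0\ge e^{-|x|^2/t}(x\cdot\nabla U-d)$. Fix a ball $\mathcal B$ outside which $x\cdot\nabla U\ge d+1$. Then $Sh_0\ge c$ on $\Omega_t\setminus\mathcal B$, by Lemma 1(a). On $\mathcal B$ we have $Sh_0\ge-C$ and, by (12), $Sh\ge ce^{-t'}$. For a small enough constant $c_0$, therefore,
$$
f:=S(h+c_0e^{-t'}h_0)\ge ce^{-t'}\qquad\text{on }\Omega_t. \tag{13}
$$

*Step 4: the norm.* Let $z=x+iy$ with $|y|\le a:=\frac12+\eta$. Put $\tau=V(z)-t'$ and $\Delta=|x-x^\circ|$. By (11), for large $t$,
$$|\operatorname{Re}\tau|\ge|U(x)-t|-\eta A-C,\qquad|\operatorname{Im}\tau|\le ag+\Lambda\Delta+C\le A+\Lambda\Delta.$$
Integrating along a horizontal line gives $|\chi(r+ir')|\le C\exp(3\eta r-\min(r,0)^2)$ for $|r'|\le1$. With $R$ as in Lemma 1(c), it follows that
$$|\psi(z)|\le C\exp\big(3\eta|x^\circ|+\Delta-\operatorname{dist}(x,R)^2\big).$$
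Put $H=(2\lambda+6\eta)A+3\eta|x^\circ|$. Combining these bounds with (10) and Lemma 1(c),
$$|h(z)|\le Ce^H\exp\Big(\Delta-c\eta\Delta^2+\frac{\Lambda^2\Delta^2}{4\eta A}\Big).$$
Since $A\to\infty$, the right side is at most $Ce^He^{-c\eta\Delta^2/2}\le Ce^Ht^{(d+1)/2}(1+|x|)^{-d-1}$ for large $t$. Also $|h_0(z)|\le Ct^{(d+2)/2}(1+|x|)^{-d-1}$. Lemma 2(c) now gives $\|f\|\le Ct^{(d+1)/2}e^H$.

*Step 5: conclusion.* By (13),
$$D_P(Q)\ge\frac{\int f\,\mathrm dQ}{\|f\|}\ge c\,t^{-(d+1)/2}e^{-t'-H}.$$
Here $t'+H\le t+1+\lambda g+C_0\eta\sqrt t$, with $C_0$ independent of $\eta$. As $\eta$ was arbitrary, the result follows. ∎

### C.2 Functions That Are Rarely Negative

The matching upper bound rests on showing that $p|f|$ is negligible beyond a certain level of $U$. This is analogous to the restricted range inequalities for weighted polynomials of Mhaskar and Saff (1985). We begin in one dimension.

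**Lemma 7.** *Fix $a,\eta>0$. Let $\gamma\ge1$ and $B,\mu>0$. Let $\varphi$ be holomorphic near the strip $|\operatorname{Im}u|\le a$, with*
$$|\varphi(u)|\le Be^{-(\operatorname{Re}u)^2}\ \text{ on the strip},\qquad|\varphi(u)|\le\mu e^{\gamma u-u^2}\ \text{ on }\mathbb R.$$
*If $\log(B/\mu)\le(2a\lambda-\eta)\gamma$, then $|\varphi(0)|\le C\mu e^{-c\gamma}$, where $c$ and $C$ depend only on $a$ and $\eta$.*

*Proof.* The function $\Psi(\theta)=\int_{\mathbb R}\varphi(u)e^{-\gamma(1-\theta)u}\,\mathrm du$ is entire, and $|\Psi(i\omega)|\le\sqrt\pi\mu$. Shifting the contour to $\operatorname{Im}u=a\operatorname{sign}\omega$ gives
$$|\Psi(\sigma+i\omega)|\le\sqrt\pi\,B\,e^{\gamma^2(1-\sigma)^2/4}e^{-a\gamma|\omega|}.$$
By (8), $\Psi e^{-a\gamma\Phi}$ is therefore bounded on $0\le\operatorname{Re}\theta\le1$. By (7), its modulus is at most $\sqrt\pi\mu$ on the left edge, and at most $\sqrt\pi Be^{-2a\lambda\gamma}\le\sqrt\pi\mu e^{-\eta\gamma}$ on the right edge. Hadamard's three-lines theorem gives
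$$|\Psi(\sigma+i\omega)|\le\sqrt\pi\,\mu\exp\big(-\sigma\eta\gamma+a\gamma\operatorname{Re}\Phi(\sigma+i\omega)\big).$$

Fix $\sigma\in(0,1)$ with $a\Phi(\sigma)\le\sigma\eta/2$. By (8), $\gamma\operatorname{Re}\Phi(\sigma+i\omega)\le(\gamma-1)\Phi(\sigma)+\sigma(2\lambda-|\omega|)$. Fourier inversion now yields
$$|\varphi(0)|\le\frac\gamma{2\pi}\int|\Psi(\sigma+i\omega)|\,\mathrm d\omega\le C\gamma\mu e^{-\sigma\eta\gamma/2}.\qquad∎$$

**Proposition 3.** *Fix $a\in(0,1)$, $B,q>0$ and $\eta\in(0,a\lambda/2)$. The following holds for all large $t$. Let $f$ be holomorphic near $T_a$ and real on $\mathbb R^d$, with $|f(z)|\le B(1+|z|)^q$ on $T_a$. If $\int f\,\mathrm dP=0$ and $P(f<0)\le e^{-t}$, then*
$$\int|f|\,\mathrm dP\le\exp\big(-t-(2a\lambda-4\eta)g(t)\big).$$

*Proof.* Write $g=g(t)$ and $N=\max_{\mathbb R^d}p|f|$. By Lemma 1(a), $\int|f|\,\mathrm dP\le Ct^{d/2}N+t^Ce^{-3t}$. It therefore suffices to derive a contradiction, for large $t$, from
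$$
N\ge\exp\big(-t-(2a\lambda-3\eta)g\big). \tag{14}
$$
Note that (14) implies $N\ge e^{-2t}$.

*Step 1: the integral is not much smaller than $N$.* Let $x^*$ attain $N$, and put $F=|f(x^*)|$. Since $N\ge e^{-2t}$, we have $|x^*|\le C\sqrt t$ and $F\ge ce^{-2t}$. Within distance $1/t$ of $x^*$ we have $p\ge p(x^*)/2$, and hence $|f|\le2F$.

For a unit vector $v$, let $J$ be the Taylor polynomial of degree $\lceil t\rceil$ of $u\mapsto f(x^*+uv)$. By Cauchy's estimates, the remainder on $[-1/t,1/t]$ is at most $Ct^{q/2}(at)^{-t}\le F/8$. Thus $|J|\le3F$ on this interval, and Markov's inequality for polynomials gives $|J'|\le3Ft\lceil t\rceil^2$ there. Consequently $|f|\ge F/2$ within distance $t^{-4}$ of $x^*$, and
$$
\int|f|\,\mathrm dP\ge c\,t^{-4d}N. \tag{15}
$$

*Step 2: $p|f|$ is negligible in an outer shell.* Let $t-\eta g\le U(x)\le3t$. Put
$$\gamma=|\nabla U(x)|\asymp\sqrt t,\qquad v=\nabla U(x)/\gamma,\qquad\mu=Ne^{U(x)},\qquad\varphi(u)=f(x+uv)\,e^{-(\Lambda+2)u^2}.$$
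For real $u$ we have $U(x+uv)\le U(x)+\gamma u+\Lambda u^2/2$, so $|\varphi(u)|\le\mu e^{\gamma u-u^2}$. On the strip $|\operatorname{Im}u|\le a$ we have $|\varphi(u)|\le B_te^{-(\operatorname{Re}u)^2}$, with $B_t=Ct^{q/2}$.

Let $w=U(x)-t+\eta g\ge0$. By (14) and Lemma 1(b), respectively,
$$\log(B_t/\mu)\le C\log t+(2a\lambda-2\eta)g-w,\qquad\gamma\ge g(U(x))\ge g-C-Cw/\sqrt t.$$
Since $g\asymp\sqrt t$, these imply $\log(B_t/\mu)\le(2a\lambda-\eta)\gamma$ for large $t$. Lemma 7 then gives $p(x)|f(x)|\le CNe^{-c\sqrt t}$.

*Step 3: the negative part is too small.* The set $\{f<0\}\cap\Omega_{t-\eta g}$ has Lebesgue measure at most $e^{t-\eta g}P(f<0)\le e^{-\eta g}$. Splitting $\{f<0\}$ at the levels $t-\eta g$ and $3t$, and using $\int f\,\mathrm dP=0$,
$$\int|f|\,\mathrm dP=2\int_{f<0}|f|\,\mathrm dP\le2Ne^{-\eta g}+Ct^{d/2}Ne^{-c\sqrt t}+t^Ce^{-3t}.$$
Since $N\ge e^{-2t}$, this contradicts (15) for large $t$. ∎

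### C.3 Preconditioned MALA

Drift conditions for MALA go back to Roberts and Tweedie (1996), and verifiable conditions for small step sizes were given by Durmus and Moulines (2022). The argument below uses only first derivatives of $W$, which is why no condition on $\nabla^2k_P$ is needed.

**Lemma 8.** *If $\epsilon<2/L$, there is $\gamma_0>0$ such that the stationary chain satisfies*
$$\mathbb P(x_1,\dots,x_n\notin E)\le e^{-\gamma_0(n-1)\Pi(E)}\qquad\text{for every Borel set }E.$$

*Proof.* In this proof we use the coordinates $M^{1/2}x$, in which $M=I$.

*Step 1: two-sided bounds on $W$.* A segment meets a given ball in a set of bounded length, and $\nabla W-\nabla U$ is bounded by Lemma 2(a). Hence, for some $b>0$,
$$
b|x-y|^2-C|x-y|\le(\nabla W(x)-\nabla W(y))\cdot(x-y)\le L|x-y|^2+C|x-y|. \tag{16}
$$
Integrating along segments,
$$
-C|z-x|\le W(z)-W(x)-\nabla W(x)\cdot(z-x)\le\tfrac L2|z-x|^2+C|z-x|. \tag{17}
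$$

*Step 2: typical proposals from the tail are accepted.* Let $|x|$ be large and $|Z|\le|x|^{1/2}$. Put $u=\nabla W(x)$, $y=x-\epsilon u+\sqrt{2\epsilon}Z$ and $u'=\nabla W(y)$. Then $|u|\asymp|x-y|\asymp|x|$ and $|u'|=O(|x|)$. By (16), $|u-u'|\ge c|x|$.

We follow the standard proof of co-coercivity (Nesterov, 2004, Theorem 2.1.5). At $z=x-(u-u')/L$, apply the upper bound in (17) based at $x$, and the lower bound based at $y$. This gives
$$W(x)-W(y)\ge u'\cdot(x-y)+\frac{|u-u'|^2}{2L}-O(|x|)\ge\epsilon\,u\cdot u'+\frac{|u-u'|^2}{2L}-O(|x|^{3/2}).$$
The logarithm of the Metropolis–Hastings ratio is therefore
$$W(x)-W(y)-\frac{|x-y+\epsilon u'|^2}{4\epsilon}+\frac{|Z|^2}2\ge\Big(\frac1{2L}-\frac\epsilon4\Big)|u-u'|^2-O(|x|^{3/2})>0,$$
and the proposal is accepted.

*Step 3: drift.* For these proposals, (17) gives
$$W(y)-W(x)\le-\epsilon(1-\epsilon L/2)|u|^2+O(|x|^{3/2})\le-c|x|^2.$$
For arbitrary $x$ and $Z$, it gives $W(y)-W(x)\le C(1+|x|^2+|Z|^2)$. The event $|Z|>|x|^{1/2}$ thus contributes at most $o(1)$ to the expected increment. Since $V:=1+W-\min W\asymp1+|x|^2$, the hypothesis of Theorem 3(b) holds with a ball as the small set.

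*Step 4: avoidance.* Let $\mathsf K_E=1_{E^c}\mathsf K1_{E^c}$, a self-adjoint operator on $L^2(\Pi)$. If $\phi$ vanishes on $E$, then $\operatorname{Var}_\Pi(|\phi|)\ge\Pi(E)\|\phi\|^2_{L^2(\Pi)}$ by Cauchy–Schwarz. Also $|\langle\phi,\mathsf K\phi\rangle|\le\langle|\phi|,\mathsf K|\phi|\rangle$. Hence $\mathsf K_E$ has norm at most $1-\gamma_0\Pi(E)$. The probability in question equals $\langle1_{E^c},\mathsf K_E^{n-1}1_{E^c}\rangle$. ∎

The next bound is the classical covering of analytic functions by local Taylor polynomials. Related bounds for Stein kernels appear in Li et al. (2024, Proposition 1).

**Lemma 9.** *For large $n$ there is a set $\mathcal F_n$ of Borel functions, with $\log|\mathcal F_n|\le C(\log n)^{1+3d/2}$, such that each $f$ with $\|f\|\le1$ is within $n^{-2}/8$ of a member of $\mathcal F_n$, uniformly on $\Omega_{3\log n}$.*

*Proof.* Write $f=Sh$ as in Lemma 2(b). Cover $\Omega_{3\log n}$ by $O((\log n)^{d/2})$ disjoint cubes of side $r=1/(4\sqrt d)$. On a cube with centre $\bar x$, expand $h_1,\dots,h_d$ and $\nabla\cdot h$ in powers of $(x-\bar x)/r\in[-\frac12,\frac12]^d$. By Cauchy's estimates in $T_{1/4}$, the coefficients are bounded by $(\log n)^C$.

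Retain the $O((\log n)^d)$ terms of degree at most $C\log n$, and round their coefficients to multiples of $n^{-3}$. Each coefficient then takes at most $n^4$ values, and the total error is $O(n^{-3})$. As $|\nabla U|\le C\sqrt{\log n}$ on $\Omega_{3\log n}$, substituting these approximations in $\nabla\cdot h-h\cdot\nabla U$ proves the claim. ∎

### C.4 Proof of Theorem 2

The lower bound follows by confining the chain to a sublevel set. For the upper bounds, we show that the function in (3) is rarely negative and then apply Proposition 3. The first of these steps is an $\varepsilon$-net argument in the sense of Haussler and Welzl (1987). Half-space probabilities were used to study convex hulls of independent samples by Hayakawa et al. (2023) and Hayakawa (2026).

**Part 1.** By Lemmas 1(a) and 2(a), $\Pi(U>t)\le Ct^{(d+s)/2}e^{-t}$. These probabilities are summable along $t_i=\log i+(2+\frac{d+s}2)\log\log i$. By the Borel–Cantelli lemma and Lemma 4, almost surely
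$$
\max_{i\le n}U(x_i)\le\log n+C\log\log n\qquad\text{for all large }n. \tag{18}
$$
Apply Proposition 2 with $t$ equal to the right side of (18). By Lemma 1, $g(t)=g(\log n)+o(1)$ and $g(\log n)\asymp\sqrt{\log n}$. This proves part 1.

**Part 2.** Consider the deterministic sets
$$E_{\tilde f}=\{x\in\Omega_{3\log n}:\tilde f(x)\le\tfrac34n^{-2}\},\qquad\tilde f\in\mathcal F_n.$$
Put $\alpha_n=C_3(\log n)^{1+3d/2}/n$, with $C_3$ a large constant. By Lemmas 8 and 9, the probability that the first $\lfloor n/2\rfloor$ states of the stationary chain miss some $E_{\tilde f}$ with $\Pi(E_{\tilde f})\ge\alpha_n$ is at most $n^{-2}$. By Borel–Cantelli and Lemma 4, almost surely for all large $n$, every such set contains one of $x_1,\dots,x_n$.

Fix such an $n$ and let $\delta=D_P(P_n^\star)$. We may assume $\delta\ge n^{-2}$, since otherwise the upper bounds on $\delta$ in parts 2 and 3 already hold. Let $f$ be as in (3). The function $n^{-2}f/\delta$ lies in the unit ball; let $\tilde f\in\mathcal F_n$ approximate it as in Lemma 9. Then $E_{\tilde f}$ contains none of $x_1,\dots,x_n$, and it contains $\{f\le\delta/2\}\cap\Omega_{3\log n}$. Since $\mathrm dP/\mathrm d\Pi$ is bounded,
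$$
\Pi(f\le\delta/2)\le\alpha_n+\Pi(U>3\log n)\le2\alpha_n,\qquad P(f\le\delta/2)\le C_4\alpha_n\le\tfrac12. \tag{19}
$$
Using $\int f\,\mathrm dP=0$, the bound $|f|\le\sqrt{k_P}$, and (1),
$$
\frac\delta4\le\int f_+\,\mathrm dP=\int_{f<0}|f|\,\mathrm dP\le C_2\,\Pi(f<0)\le2C_2\alpha_n. \tag{20}
$$
This proves the first bound in part 2.

For the second bound, apply Lemma 5 with $r=\min(m,n)$. By (18), $\max_{i\le m}k_P(x_i)\le C(\log m)^s$, and by the first bound, $D_P(P_m^\star)\le Cm^{-1/2}$. Both hold for all $m\ge2$ with a finite random $C$.

**Part 3.** Fix $a<\frac12$ and a small $\eta>0$. By Assumption 3 and Lemma 2(b), the function $f$ above is holomorphic near $T_a$, with a polynomial bound that does not depend on $n$. By (19), Proposition 3 applies with
$$t=-\log(C_4\alpha_n)=\log n-O(\log\log n).$$
The first inequality in (20) and Lemma 1(b) now give
$$\delta\le2\int|f|\,\mathrm dP\le\frac1n\exp\big(-(2a\lambda-4\eta)\,g(\log n)+O(\log\log n)\big).$$
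Let $\eta\downarrow0$ and $a\uparrow\frac12$, and combine with part 1. ∎

**Remark 1.** For $P$-invariant MALA, take $W=U$. Lemmas 4 and 8, and the bounds (18) and (19), hold with $P$ in place of $\Pi$ and unchanged proofs. The form of $\Pi$ is otherwise used only in the last two inequalities of (20), which parts 1 and 3 do not need. Those parts therefore hold for this chain too.

**Remark 2.** If Assumption 3 holds only with a radius $a_0<\frac12$ in place of $\frac12$, the same proof gives $D_P(P_n^\star)\le n^{-1}2^{-(2a_0-o(1))g(\log n)/\pi}$. This is still $o(1/n)$.

### C.5 Proof of Proposition 1

We use the original coordinates, in which $\nabla W(x)=x+O(1)$. For the stationary chain, an accepted move from $x$ to $y$ has the symmetric joint density
$$F(x,y)=\min\{e^{-W(x)}q(x,y),\ e^{-W(y)}q(y,x)\}.$$
If $|y|\le|x|$, then $y$ is at distance at least $(\epsilon-2)|x|-C$ from the proposal mean $(1-\epsilon)x+O(1)$. Hence
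$$F(x,y)\le\exp\big(-\vartheta|x|^2/2+C(1+|x|)\big)\qquad(|y|\le|x|).$$
By symmetry, for large $r$, the probability that a given step is an accepted move ending outside the ball of radius $r$ is at most
$$2\int_{|x|>r}\int_{|y|\le|x|}F(x,y)\,\mathrm dy\,\mathrm dx\le e^{-\vartheta r^2/2+Cr}.$$
For any $\eta>0$, this is summable along $r_i^2=2(1+\eta)\vartheta^{-1}\log i$. Every state is either the initial state or the end point of an accepted move. By Borel–Cantelli and Lemma 4, almost surely $\max_{i\le n}U(x_i)\le(\vartheta^{-1}+o(1))\log n$. Proposition 2 completes the proof. ∎
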